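\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{The Random Intercept Cross-Lagged Panel Model With Two Waves: Generic Identification of Sparse Within-Person Networks up to Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The unrestricted random intercept cross-lagged panel model is not identified from two waves. The conventional cross-lagged panel model is identified, but its slopes can have the wrong zeros, signs, and ordering. We ask whether these distortions can be undone from the same two waves, with the intercept, initial, and innovation covariances all left free. Suppose that, for every division of the \(p\) variables into two groups, the model contains fewer than half of the possible cross-lagged paths between the groups. For a generic transition matrix \(F\) on these paths and a generic initial covariance, two waves then determine \(I_p-F\) up to one positive factor. They therefore determine the signs and ratios of all within-person cross-lagged slopes. If each count falls short of half by at least two, the paths need not be known: the true network is generically the unique sparsest one that reproduces the observed covariance. Neither constant can be improved, and for large random networks the threshold density is one half. Among networks in which each variable sends and receives at most \(d\) paths, with \(p\ge 3d+4\), identification up to scale holds for every \(F\) with \(I_p-F\) nonsingular and a generic initial covariance. We also give the exact range of the undetermined factor.
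\end{abstract}

\section{Introduction}
\label{sec:introduction}

Many longitudinal studies have only two waves. In two reviews of cross-lagged research summarized by \citet{Usami2022}, such designs made up 39\% and 45\% of the studies. Cross-lagged panel networks apply lagged regressions to many variables measured on a few occasions \citep{Wysocki2025}. The conventional cross-lagged panel model (CLPM) behind these analyses mixes stable differences between people with within-person dynamics. The random intercept cross-lagged panel model (RI-CLPM) separates the two, but it is understood to need a third wave \citep{Hamaker2015,Usami2022}. \citet{Cao2026} makes both points precise for \(p\) variables. The unrestricted two-wave RI-CLPM is never identified, and an exact matrix formula for the population CLPM slopes shows that paths can appear, cancel, change sign, or change order. We ask whether that formula can be inverted. Can the within-person paths, with their signs and ordering, be recovered from the same two waves on which the CLPM distorts them?

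Related ideas occur in several literatures. Cross-lagged panel correlation uses the symmetry of lagged correlations to test for spuriousness \citep{Kenny1975}, although their asymmetry does not by itself measure lagged effects \citep{Rogosa1980}. \citet{Jalali2012} recover a sparse transition structure from a long time series with a small number of latent confounders. In the RI-CLPM there are as many confounders as observed variables. The closest mathematical work concerns graphical continuous Lyapunov models, which have no random intercept. With a known diagonal noise covariance, the drift matrix is globally identified exactly when its graph has no reciprocal edges \citep{Dettling2023}. Later papers characterize equivalent acyclic graphs \citep{Amendola2025} and establish generic identification for some graphs with reciprocal edges \citep{Vicente2026}. We borrow from this work the reduction to a rank condition and a device for separating two graphs. Our equations are different, and we assume no covariance matrix to be known. We are aware of no earlier conditions under which two waves identify a within-person network in the presence of an unrestricted random intercept covariance.

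First, we describe all RI-CLPMs that share a two-wave covariance matrix, assuming that \(I_p-F\) is nonsingular for the transition matrix \(F\). Symmetry of the initial covariance imposes \(\binom p2\) homogeneous linear equations on \(I_p-F\). This is a single equation in the bivariate model, but for large \(p\) it is about one equation for every two slopes. Second, we give sparsity conditions under which these equations determine \(I_p-F\) up to a positive factor. Theorem~\ref{thm:margin} treats generic parameters, allows reciprocal paths, and covers both known and unknown networks. It requires that fewer than half of the possible paths cross each division of the variables, with one further path to spare when the network is unknown. Theorem~\ref{thm:degree} removes the genericity assumption on the slopes for networks of degree at most \((p-4)/3\). Third, we give consistent estimators of the normalized slopes and of the network under the conditions of Theorem~\ref{thm:margin}.

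\section{The Two-Wave Model}
\label{sec:model}

We use the matrix formulation of \citet{Cao2026} with \(T=2\). This section describes the parameters that the data cannot distinguish and introduces the terminology for sparse transition matrices.

\subsection{Observations and Latent Components}

For independent individuals \(i=1,\ldots,N\), the observations \(y_{i1},y_{i2}\in\R^p\), \(p\ge2\), satisfy
\begin{equation}
 y_{it}=\mu_t+\eta_i+w_{it}\quad(t=1,2),\qquad
 w_{i2}=Fw_{i1}+\varepsilon_i.
 \label{eq:model}
\end{equation}
The random intercept \(\eta_i\), initial deviation \(w_{i1}\), and innovation \(\varepsilon_i\) are independent centered Gaussian vectors with covariances \(\Omega\), \(\Gamma\), and \(\Psi\). These three matrices are positive definite and otherwise unrestricted. The means are free, so the parameter of interest is \(\theta=(F,\Gamma,\Omega,\Psi)\). For \(j\ne k\), the entry \(F_{jk}\) is the cross-lagged slope from variable \(k\) to variable \(j\). We write
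\[
 A=I_p-F
\]
and assume throughout that the true \(A\) is nonsingular. Every stationary model meets this assumption.

Let \(\Sigma\) be the joint covariance of the two waves, with blocks \(\Sigma_{ts}=\Cov(y_{it},y_{is})\). Define
\[
 D=\Cov(y_{i1}-y_{i2},\,y_{i1})=\Sigma_{11}-\Sigma_{21},\qquad
 V=\Cov(y_{i1}-y_{i2},\,y_{i1}-y_{i2}).
\]
The triple \((\Sigma_{11},D,V)\) carries the same information as \(\Sigma\). Up to its mean, \(y_{i1}-y_{i2}\) equals \(Aw_{i1}-\varepsilon_i\). Hence
\begin{equation}
 \Sigma_{11}=\Omega+\Gamma,\qquad D=A\Gamma,\qquad V=A\Gamma A^\top+\Psi.
 \label{eq:moments}
\end{equation}

\subsection{Equivalent Parameters and Rescaling}

Call two parameters \emph{equivalent} if they imply the same \(\Sigma\). Let \(\widetilde\theta\) be equivalent to \(\theta\), and put \(X=\widetilde\Gamma^{-1}\). Solving \eqref{eq:moments} gives
\begin{equation}
 \widetilde A=DX,\qquad \widetilde\Gamma=X^{-1},\qquad
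 \widetilde\Omega=\Sigma_{11}-X^{-1},\qquad \widetilde\Psi=V-DXD^\top.
 \label{eq:fiber}
\end{equation}
Conversely, for any nonsingular symmetric \(X\), these matrices satisfy \eqref{eq:moments}. The three covariances are positive definite exactly when
\begin{equation}
 \Sigma_{11}^{-1}\prec X\prec D^{-1}VD^{-\top}.
 \label{eq:interval}
\end{equation}
The equivalent parameters thus correspond one-to-one to the symmetric matrices in the open interval \eqref{eq:interval}. The true parameter has \(X=\Gamma^{-1}\).

Zero restrictions on cross-lagged slopes cannot exclude the choices \(X=c\Gamma^{-1}\). We call these the \emph{rescalings} of \(\theta\):
\begin{equation}
 \widetilde A=cA,\quad \widetilde\Gamma=c^{-1}\Gamma,\quad
 \widetilde\Omega=\Omega+(1-c^{-1})\Gamma,\quad
 \widetilde\Psi=\Psi+(1-c)A\Gamma A^\top.
 \label{eq:rescaling}
\end{equation}
Positive definiteness in \eqref{eq:rescaling} gives the exact range of the factor,
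\begin{equation}
 \frac{1}{1+\lambda_{\min}(\Gamma^{-1}\Omega)}<c<1+\lambda_{\min}\bigl((A\Gamma A^\top)^{-1}\Psi\bigr).
 \label{eq:scale-range}
\end{equation}
A rescaling multiplies every cross-lagged slope by the same \(c>0\). It preserves which slopes are zero, their signs, and their ratios. We say that \(\theta\) is \emph{identified up to scale} within a class of models if every equivalent parameter in that class is a rescaling.

One further restriction can determine \(c\). Examples are a known intraclass correlation for one variable at wave 1, or a known zero \(\Psi_{jk}=0\) at a position where \(V_{jk}\ne0\). Stationarity does not determine \(c\). Indeed, \(F\Gamma F^\top+\Psi-\Gamma=\Sigma_{22}-\Sigma_{11}\), so either all equivalent parameters are stationary or none is. In the stationary case the standardized cross-lagged slopes \(F_{jk}(\Gamma_{kk}/\Gamma_{jj})^{1/2}\) are also multiplied by \(c\), and their ordering is preserved.

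\subsection{Networks, Margins, and Generic Parameters}

A \emph{network} \(G\) is a set of ordered pairs \((j,k)\) of distinct variables, called paths. The network of a matrix is the set of positions of its nonzero off-diagonal entries, and the network of \(\theta\) is that of \(F\). Let \(\cS_G\) be the space of real \(p\times p\) matrices whose network is contained in \(G\). Diagonal entries are always free, so \(\dim\cS_G=p+|G|\).

For a nonempty proper subset \(U\) of the variables, let \(\nu_G(U)\) count the paths of \(G\) with exactly one end in \(U\). There are \(2|U|(p-|U|)\) possible paths of this kind. Define the \emph{margin}
\begin{equation}
 \kappa(G)=\min_{U}\bigl\{|U|(p-|U|)-\nu_G(U)\bigr\}.
 \label{eq:margin}
\end{equation}
Thus \(\kappa(G)\ge1\) says that fewer than half of the possible paths cross each division of the variables. Adding a path never raises the margin and lowers it by at most one.

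Write \(\Sym_p\) for the real symmetric \(p\times p\) matrices, a space of dimension \(s_p=p(p+1)/2\). A statement holds for \emph{generic} points of a vector space if it holds outside the zero set of a nonzero polynomial. The exceptions have Lebesgue measure zero, and finitely many generic statements hold simultaneously at generic points. The pairs \((A,\Gamma)\) arising from stationary models form a nonempty open subset of \(\cS_G\times\Sym_p\). Statements about generic pairs therefore apply to almost all stationary models as well.

We repeatedly use the following consequence of the fact that minors are polynomials. If a matrix with polynomial entries has rank at least \(r\) at one point, then it has rank at least \(r\) near that point and at generic points. The chosen point need not satisfy any positive definiteness condition.

\section{Identification}
\label{sec:identification}

By \eqref{eq:moments}, we observe the product of \(A\) with an unknown symmetric matrix. We first turn this fact into a rank criterion. We then verify the criterion by adding variables one at a time and use the result to compare different networks.

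\subsection{The Symmetry Equations and a Rank Criterion}

Every \(\widetilde A\) in \eqref{eq:fiber} makes \(\widetilde AD^\top=DXD^\top\) symmetric. For a network \(H\) and any square matrix \(D\), define
\begin{equation}
 \cN_H(D)=\{M\in\cS_H:\ MD^\top=DM^\top\}.
 \label{eq:nullspace}
\end{equation}
Written out, the equations are
\begin{equation}
 \sum_{l=1}^p M_{jl}D_{kl}-\sum_{l=1}^p M_{kl}D_{jl}=0,\qquad 1\le j<k\le p.
 \label{eq:equations}
\end{equation}
Let \(\cR_H(D)\) be their \(\binom p2\times(p+|H|)\) coefficient matrix in the free entries of \(M\). It depends linearly on the observable matrix \(D\).

\begin{proposition}[Rank Criterion]
\label{prop:rank}
Suppose \(A\in\cS_H\). Then \(\theta\) is identified up to scale among models with network contained in \(H\) if and only if
\begin{equation}
 \rank\cR_H(D)=p+|H|-1.
 \label{eq:rank}
\end{equation}
\end{proposition}

\begin{proof}
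The space \(\cN_H(D)\) contains \(A\), so \eqref{eq:rank} says that it equals \(\R A\). In that case an equivalent \(\widetilde A\in\cS_H\) equals \(cA\), and \(X=D^{-1}\widetilde A=c\Gamma^{-1}\). Otherwise take \(M\in\cN_H(D)\setminus\R A\). The matrix \(D^{-1}M=D^{-1}(MD^\top)D^{-\top}\) is symmetric, and \(X=\Gamma^{-1}+tD^{-1}M\) satisfies \eqref{eq:interval} for small \(t\). It gives \(\widetilde A=A+tM\in\cS_H\), which is not a multiple of \(A\) when \(t\ne0\).
\end{proof}

\subsection{Adding One Variable at a Time}

To verify \eqref{eq:rank} generically, we need only one pair \((A,\Gamma)\) at which it holds. We take \(A=I_p\), which belongs to every \(\cS_G\). Then \(D=\Gamma\).

\begin{lemma}
\label{lem:witness}
If \(\kappa(H)\ge1\), then \(\cN_H(\Gamma)=\R I_p\) for generic \(\Gamma\in\Sym_p\).
\end{lemma}

\begin{proof}
We first order the variables, starting with any one of them. Suppose a set \(U\) of \(n<p\) variables has been placed. Since \(\nu_H(U)<n(p-n)\), one of the \(p-n\) remaining variables has at most \(n-1\) paths to or from \(U\). Place it next. After relabeling, variable \(n+1\) has at most \(n-1\) paths to or from variables \(1,\ldots,n\), for every \(1\le n<p\).

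Let \(H_n\) be the restriction of \(H\) to the first \(n\) variables. We show by induction that \(\cN_{H_n}(\Gamma')=\R I_n\) for generic \(\Gamma'\in\Sym_n\). The case \(n=1\) is immediate. The identity always lies in this null space, so in the step from \(n\) to \(n+1\) it suffices to find one symmetric matrix whose null space has dimension at most one.

Let \(E_{\mathrm{out}}\) and \(E_{\mathrm{in}}\) be the coordinate subspaces of \(\R^n\) indexed by \(\{j\le n:(j,n+1)\in H\}\) and \(\{k\le n:(n+1,k)\in H\}\). The ordering gives
\begin{equation}
 \dim E_{\mathrm{out}}+\dim E_{\mathrm{in}}\le n-1.
 \label{eq:back-degree}
\end{equation}
Choose \(\Gamma'\in\Sym_n\) with \(\cN_{H_n}(\Gamma')=\R I_n\) and with every minor nonzero. The second property is also generic, because the Hilbert matrix has it. Take the submatrix of \(\Gamma'\) whose rows avoid the indices of \(E_{\mathrm{out}}\) and whose columns are the indices of \(E_{\mathrm{in}}\). By \eqref{eq:back-degree} it has more rows than columns, so it has full column rank. Hence
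\begin{equation}
 x=\Gamma'z,\quad x\in E_{\mathrm{out}},\quad z\in E_{\mathrm{in}}
 \qquad\Longrightarrow\qquad x=z=0.
 \label{eq:transverse}
\end{equation}
By \eqref{eq:back-degree} we can also choose \(u\in\R^n\) outside \(E_{\mathrm{out}}+\Gamma'E_{\mathrm{in}}\).

For \(t\ne0\), define \(\Gamma(t)\) and write a general element of \(\cS_{H_{n+1}}\) as
\[
 \Gamma(t)=\begin{pmatrix}\Gamma'&tu\\ tu^\top&1\end{pmatrix},\qquad
 M=\begin{pmatrix}M'&tx\\ tz^\top&b\end{pmatrix},
\]
with \(M'\in\cS_{H_n}\), \(x\in E_{\mathrm{out}}\), \(z\in E_{\mathrm{in}}\), and \(b\in\R\). Block multiplication shows that \(M\Gamma(t)\) is symmetric exactly when
\begin{equation}
 M'\Gamma'+t^2xu^\top\ \text{is symmetric},\qquad M'u+x=\Gamma'z+bu.
 \label{eq:bordered}
\end{equation}
This linear system in \((M',x,z,b)\) also makes sense at \(t=0\). There the first condition gives \(M'=aI_n\) for a scalar \(a\), and the second becomes \((a-b)u=\Gamma'z-x\). The choice of \(u\) forces \(a=b\), and \eqref{eq:transverse} then forces \(x=z=0\). The solution space at \(t=0\) is therefore one-dimensional. For small \(t\ne0\) its dimension is at most one, as required.
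\end{proof}

\subsection{Separating Networks and the Margin Criterion}

Applying Lemma~\ref{lem:witness} to the union of two competing networks could halve the permitted density. It is enough instead to enlarge one network by a single path of the other. \citet[Lemmas 4.2 and 4.6]{Amendola2025} use the same device for Lyapunov models.

\begin{lemma}
\label{lem:separation}
If \(\kappa(H)\ge2\) and \(G\not\subseteq H\), then \(\cN_H(A\Gamma)=\{0\}\) for generic \((A,\Gamma)\in\cS_G\times\Sym_p\).
\end{lemma}

\begin{proof}
Choose \((j,k)\in G\setminus H\) and put \(H^+=H\cup\{(j,k)\}\). Then \(\kappa(H^+)\ge1\), so Lemma~\ref{lem:witness} provides \(\Gamma_0\) with \(\cN_{H^+}(\Gamma_0)=\R I_p\). Let \(A_t=I_p+te_je_k^\top\), where \(e_1,\ldots,e_p\) are the coordinate vectors. This matrix lies in both \(\cS_G\) and \(\cS_{H^+}\). For small \(t\ne0\), the space \(\cN_{H^+}(A_t\Gamma_0)\) has dimension at most one and contains \(A_t\), so it equals \(\R A_t\). Since \(A_t\notin\cS_H\), we obtain \(\cN_H(A_t\Gamma_0)=\{0\}\). Thus \(\cR_H(A\Gamma)\) has full column rank at one point of \(\cS_G\times\Sym_p\), and hence at generic points.
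\end{proof}

A competing network with few paths may concentrate them on a few variables and have a negative margin. To exclude such competitors we use two standard facts \citep{Harris1992}. The Zariski closure of the image of a polynomial map between complex vector spaces is irreducible, and its dimension is the largest rank of the differential. A proper closed subset of an irreducible variety has strictly smaller dimension.

\begin{theorem}[Generic Identification From Two Waves]
\label{thm:margin}
Fix a network \(G\). For generic \((A,\Gamma)\in\cS_G\times\Sym_p\) with \(\Gamma\succ0\), and for all \(\Omega,\Psi\succ0\), an equivalent parameter with network \(H\) must be a rescaling of \(\theta\) in each of the following cases:
\begin{enumerate}
 \item[(a)] \(\kappa(G\cup H)\ge1\);
 \item[(b)] \(\kappa(H)\ge2\);
 \item[(c)] \(\kappa(G)\ge2\) and \(|H|\le|G|\).
\end{enumerate}
More generally, let \(X\) be any nonsingular symmetric matrix such that the network \(H\) of \(DX\) satisfies (a), (b), or (c). Then \(DX\) is a multiple of \(A\).
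\end{theorem}

\begin{proof}
By \eqref{eq:fiber}, the last assertion implies the others. Generically \(A\) is nonsingular and its network is exactly \(G\). There are finitely many networks, so we may fix \(H\). Note that \(DX\) is a nonzero element of \(\cN_H(D)\).

In case (a), Lemma~\ref{lem:witness} shows that \(\cN_{G\cup H}(A\Gamma)\) has dimension one at some point \((I_p,\Gamma_0)\in\cS_G\times\Sym_p\). Generically it therefore has dimension at most one. It contains both \(A\) and \(DX\), so \(DX\in\R A\).

In case (b), either \(G\subseteq H\) and case (a) applies, or Lemma~\ref{lem:separation} shows that generically no such \(X\) exists.

In case (c), if \(H\subseteq G\), then case (a) applies again. Assume \(H\not\subseteq G\). For a network \(K\), let \(\cV_K\) be the Zariski closure of the image of the multiplication map \((A,\Gamma)\mapsto A\Gamma\) on the complexification of \(\cS_K\times\Sym_p\). The direction \((A,-\Gamma)\) always lies in the kernel of the differential, so
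\[
 \dim\cV_H\le p+|H|+s_p-1.
\]
For \(K=G\), evaluate the differential at \((I_p,\Gamma_0)\) with \(\cN_G(\Gamma_0)=\R I_p\). If \((\dd A)\Gamma_0+\dd\Gamma=0\), then \((\dd A)\Gamma_0\) is symmetric. Hence \(\dd A\) is a multiple of \(I_p\), and it determines \(\dd\Gamma\). The kernel is one-dimensional, and
\begin{equation}
 \dim\cV_G=p+|G|+s_p-1\ge\dim\cV_H.
 \label{eq:dimensions}
\end{equation}

The two varieties are different. All minors of order \(p+|G|\) of \(\cR_G(\cdot)\) vanish on \(\cV_G\), because any \(A\in\cS_G\) solves \eqref{eq:equations} with \(D=A\Gamma\). Lemma~\ref{lem:separation}, with the roles of \(G\) and \(H\) interchanged, gives a point of \(\cV_H\) at which one of these minors is nonzero. Since \(\cV_H\) is irreducible, \eqref{eq:dimensions} now implies \(\cV_G\not\subseteq\cV_H\).

Choose a polynomial \(f\) that vanishes on \(\cV_H\) but not on all of \(\cV_G\). Then \(f(A\Gamma)\) is a nonzero polynomial on \(\cS_G\times\Sym_p\), so generically \(D\notin\cV_H\). A matrix \(X\) as in the statement would give \(D=(DX)X^{-1}\in\cV_H\). Hence no such \(X\) exists.
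\end{proof}

Case (a) concerns confirmatory analysis. It is enough to specify a network with positive margin that contains the true one. Case (c) concerns exploratory analysis. When the true margin is at least two, the true network is the unique sparsest network among all RI-CLPMs that reproduce \(\Sigma\). Case (b) shows that this assumption can be checked in the population: if the true margin is below two, then generically no equivalent model has margin two or more.

For example, let \(G\) consist of two reciprocal paths between one pair of variables. Then \(\kappa(G)=p-3\). Two additional variables with no cross-lagged paths generically identify both reciprocal slopes up to their common factor. With three additional variables, the location of the paths is identified as well.

\subsection{Sharpness and Random Networks}

The next result shows that Theorem~\ref{thm:margin} reaches the largest possible number of paths, and that the constants in (a) and (c) cannot be lowered.

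\begin{proposition}
\label{prop:sharp}
Let \(p\ge3\).
\begin{enumerate}
 \item[(i)] If \(|G|>\binom{p-1}2\), identification up to scale within \(G\) fails at every parameter. Some networks with \(|G|=\binom{p-1}2\) have \(\kappa(G)\ge1\).
 \item[(ii)] For some \(G\) with \(\kappa(G)=0\), identification up to scale within \(G\) fails at every parameter.
 \item[(iii)] For some \(G\) with \(\kappa(G)=1\), every parameter in a nonempty open set of models with network \(G\) is equivalent to a parameter with a different network of at most \(|G|\) paths.
\end{enumerate}
\end{proposition}

\begin{proof}
The matrix \(\cR_G(D)\) has \(\binom p2\) rows, so \eqref{eq:rank} requires \(|G|\le\binom p2-(p-1)=\binom{p-1}2\). To attain this number, fix a spanning tree on the variables and place one path, in either direction, on each pair outside the tree. Every division separates some pair in the tree, so the margin is at least one. This proves (i).

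For (ii), take \(G=\{(1,k):2\le k\le p\}\). If \(1\in U\), the expression minimized in \eqref{eq:margin} is \((|U|-1)(p-|U|)\), so \(\kappa(G)=0\). Put \(v=D^{-1}e_1\). The matrix \(M=e_1v^\top\) lies in \(\cS_G\) and satisfies \(MD^\top=e_1e_1^\top\). It has rank one and is therefore not a multiple of \(A\). Proposition~\ref{prop:rank} applies.

For (iii), take \(G=\{(1,k):2\le k\le p-1\}\). The same calculation gives \(\kappa(G)=1\). Start from a parameter with \(A=I_p\) and \((\Gamma^{-1})_{21}\ne0\). At all nearby parameters with \(A\in\cS_G\), the vector \(v=D^{-1}e_1\) has \(v_2\ne0\), and \(t=-A_{12}/v_2\) is so small that \(X=\Gamma^{-1}+tvv^\top\) satisfies \eqref{eq:interval}. The network of \(DX=A+te_1v^\top\) is contained in \(\{(1,k):3\le k\le p\}\). It omits \((1,2)\) and has at most \(|G|\) paths. The nearby parameters whose network is exactly \(G\) form the required open set.
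\end{proof}

For typical large networks, the sufficient and necessary conditions meet.

\begin{corollary}[Threshold Density]
\label{cor:random}
Let \(p\ge3\) and \(\delta=\sqrt{(\log p)/p}\). Include each of the \(p(p-1)\) possible paths in \(G\) independently with probability \(\pi\). Each of the following conclusions holds with probability at least \(1-8/(p-1)\).
\begin{enumerate}
 \item[(i)] If \(\pi\le1/2-\delta\), then \(\kappa(G)\ge2\). For generic parameters on \(G\), the sparsest equivalent models are then exactly the rescalings.
 \item[(ii)] If \(\pi\ge1/2+\delta\), identification up to scale fails at every parameter, even when \(G\) is known.
\end{enumerate}
\end{corollary}

\begin{proof}
A sum of \(m\) independent indicators deviates from its mean by at least \(t\ge0\) in a given direction with probability at most \(\exp(-2t^2/m)\) \citep{Hoeffding1963}. For (i), fix \(U\) with \(k=|U|\le p/2\), and put \(n=k(p-k)\). Then \(n\ge kp/2\) and \(2n\delta\ge1\). The count \(\nu_G(U)\) is a sum of \(2n\) indicators with mean at most \(n-2n\delta\). Since \(\delta\le1/2\) in this case,
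\[
 \Pr\{\nu_G(U)\ge n-1\}\le\exp\{-(2n\delta-1)^2/n\}\le\exp(2-4n\delta^2)\le 8p^{-2k}.
\]
There are at most \(p^k\) sets of size \(k\), so \(\Pr\{\kappa(G)\le1\}\le8/(p-1)\). Theorem~\ref{thm:margin}(c) completes (i). For (ii), the same inequality gives \(\Pr\{|G|\le\binom p2\}\le p^{-2(p-1)}\), and Proposition~\ref{prop:sharp}(i) applies.
\end{proof}

\subsection{Arbitrary Slopes on Networks of Bounded Degree}

Theorem~\ref{thm:margin} may exclude transition matrices with special structure, such as equal slopes. We now fix \(F\) and require only \(\Gamma\) to be generic. A network has \emph{degree at most \(d\)} if each variable sends at most \(d\) paths and receives at most \(d\) paths.

The argument counts competitors according to the rank of their difference from \(A\). All sets below are semialgebraic, and we use the following properties of their dimension \citep[Sections 2.8 and 9.3]{Bochnak1998}. A finite union has the largest dimension of its members. Taking the closure or the Zariski closure preserves dimension, and projection does not increase it. If every fiber of a projection has dimension at most \(q\), the dimension of the set exceeds that of its image by at most \(q\). We also use the theorem of \citet{Konig1916} that the edges of a bipartite graph with all degrees at most \(s\) can be partitioned into \(s\) matchings, some possibly empty.

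\begin{lemma}
\label{lem:lowrank}
Let \(H\) have degree at most \(d\), and put \(s=d+1\). For every \(C\in\R^{p\times p}\) and \(1\le r\le p\), the set \(\mathcal Y=\{L\in C+\cS_H:\rank L=r\}\) satisfies
\[
 \dim\mathcal Y\le\frac sp\,r(2p-r).
\]
\end{lemma}

\begin{proof}
Let \(E_j\subseteq\R^p\) be the coordinate subspace available to row \(j\) of a matrix in \(\cS_H\). Each \(E_j\) has dimension at most \(s\), and each coordinate vector belongs to at most \(s\) of these subspaces. For \(L\in\mathcal Y\), let \(W\) be its row space and put \(u_j=\dim(W\cap E_j)\). Call \(L\) \emph{balanced} if it has \(r\) linearly independent rows, indexed by a set \(J\), such that
\begin{equation}
 \sum_{j\notin J}u_j\le sr(1-r/p).
 \label{eq:balanced}
\end{equation}

Consider the matrices that are balanced with a given \(J\), and project them onto the rows in \(J\). The image has dimension at most \(sr\). These rows determine \(W\). Each other row then lies in the intersection of \(W\) with a fixed translate of \(E_j\), which has dimension \(u_j\). By \eqref{eq:balanced}, the balanced matrices form a set of dimension at most \(sr+sr(1-r/p)\), the claimed bound. It remains to show that they are dense in \(\mathcal Y\).

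Fix \(L\in\mathcal Y\). The leading position of a nonzero vector is the index of its first nonzero coordinate. By row reduction, the vectors of \(W\cap E_j\) have exactly \(u_j\) distinct leading positions. Form a bipartite graph joining each row index \(j\) to these \(u_j\) positions. All degrees are at most \(s\), so the edges split into \(s\) matchings.

Let \(J_a'\) be the set of row indices covered by matching \(a\). For \(j\in J_a'\), choose \(x_{aj}\in W\cap E_j\) with the leading position matched to \(j\). For fixed \(a\) these vectors have distinct leading positions and are linearly independent. Put
\[
 L_a(t)=L+t\sum_{j\in J_a'}e_jx_{aj}^\top,\qquad a=1,\ldots,s.
\]
Each \(L_a(t)\) lies in \(C+\cS_H\) and has all its rows in \(W\). It has rank \(r\) at \(t=0\), and its rows in \(J_a'\) are independent for large \(t\). Both properties therefore hold, for every \(a\), at all but finitely many \(t\). Fix an arbitrarily small such \(t\). Every \(L_a(t)\) then belongs to \(\mathcal Y\), has row space \(W\), and has the same numbers \(u_j\) as \(L\).

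Extend \(J_a'\) to a set \(J_a\) indexing \(r\) independent rows of \(L_a(t)\). Let \(n_j\) count the sets \(J_a\) that contain \(j\). Then \(u_j\le n_j\le s\) and \(\sum_jn_j=sr\). The Cauchy--Schwarz inequality gives
\[
 \sum_{a=1}^s\sum_{j\notin J_a}u_j=\sum_{j=1}^p(s-n_j)u_j
 \le\sum_{j=1}^p(s-n_j)n_j\le s^2r-\frac{s^2r^2}{p}.
\]
Hence some \(J_a\) satisfies \eqref{eq:balanced}. The corresponding \(L_a(t)\) is balanced and arbitrarily close to \(L\).
\end{proof}

\begin{theorem}[Identification for Arbitrary Slopes]
\label{thm:degree}
Let \(p\ge3d+4\), and fix any \(F\) with \(I_p-F\) nonsingular. For generic \(\Gamma\succ0\), with an exceptional set depending on \(F\), and for all \(\Omega,\Psi\succ0\), every equivalent parameter whose network has degree at most \(d\) is a rescaling of \(\theta\).
\end{theorem}

\begin{proof}
Fix one of the finitely many networks \(H\) of degree at most \(d\). For \(1\le r\le p-1\), let \(\mathcal M_r\) consist of the matrices \(M\in\cS_H\) for which \(A^{-1}M\) is diagonalizable over \(\R\), has the eigenvalue \(1\) with multiplicity \(p-r\), and has no eigenvalue of larger multiplicity. For these matrices \(\rank(M-A)=r\). Since \((d+1)/p<1/3\), Lemma~\ref{lem:lowrank} with \(C=-A\) gives
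\begin{equation}
 \dim\mathcal M_r<\tfrac13r(2p-r).
 \label{eq:competitors}
\end{equation}

Take \(M\in\mathcal M_r\) and write \(A^{-1}M=P\Lambda P^{-1}\), with \(\Lambda\) diagonal and eigenvalue multiplicities \(p-r=m_1\ge m_2\ge\cdots\). Substitute \(\Gamma=PZP^\top\) with \(Z\) symmetric. Then \(A^{-1}M\Gamma\) is symmetric exactly when \(\Lambda Z=Z\Lambda\), that is, when \(Z_{jk}=0\) whenever \(\Lambda_{jj}\ne\Lambda_{kk}\). These \(\Gamma\) form a subspace of \(\Sym_p\) of codimension
\[
 q=\sum_{a<b}m_am_b=\frac12\sum_am_a(p-m_a).
\]
The first expression gives \(q\ge r(p-r)\). The second gives \(q\ge pr/2\), since \(p-m_a\ge r\) for all \(a\). Averaging these bounds with weights \(1/3\) and \(2/3\) yields
\begin{equation}
 q\ge\tfrac13r(2p-r).
 \label{eq:codimension}
\end{equation}
By \eqref{eq:competitors} and \eqref{eq:codimension}, the pairs \((M,\Gamma)\in\mathcal M_r\times\Sym_p\) with \(A^{-1}M\Gamma\) symmetric form a set of dimension less than \(s_p\). Its projection to \(\Sym_p\) lies in the zero set of a nonzero polynomial. A generic \(\Gamma\) avoids these projections for all \(r\).

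Now suppose that an equivalent parameter has \(\widetilde A=DX\in\cS_H\) and is not a rescaling. The matrix \(A^{-1}\widetilde A=\Gamma X\) is a product of two positive definite matrices. It is therefore diagonalizable with positive eigenvalues, and it is not a multiple of \(I_p\). Let \(\lambda\) be an eigenvalue of largest multiplicity \(p-r\). Then \(M=\widetilde A/\lambda\) belongs to \(\mathcal M_r\), and \(A^{-1}M\Gamma=\Gamma X\Gamma/\lambda\) is symmetric. Thus \(\Gamma\) lies in one of the excluded projections.
\end{proof}

With 16 variables, for instance, each may send and receive up to four paths in unknown positions. The number of variables in Theorem~\ref{thm:degree} is optimal up to a factor of \(3/2\). If \(3\le p\le2d+2\), arrange the variables in a circle and let each send paths to the next \(\min(d,p-1)\). This network has at least \(p(p-2)/2>\binom{p-1}2\) paths, so identification fails by Proposition~\ref{prop:sharp}(i). We have not settled the range \(2d+3\le p\le3d+3\).

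Theorem~\ref{thm:degree} also shows that a positive margin is not necessary for identification of a particular network. Arrange four groups of \(d\ge4\) variables in a cycle, and include all paths from each group to the next. This network has degree \(d\), and \(p=4d\ge3d+4\). Taking \(U\) to be the union of two opposite groups shows that its margin is at most zero.

\section{Estimation}
\label{sec:estimation}

Let \(S\) be the sample covariance matrix of the two waves. Compute \(S_{11}\), \(\widehat D\), and \(\widehat V\) from \(S\) as \(\Sigma_{11}\), \(D\), and \(V\) are computed from \(\Sigma\). We hold \(p\) and \(\theta\) fixed and let \(N\to\infty\), so that \(\sqrt N(S-\Sigma)\) is asymptotically normal.

\subsection{Normalized Slopes for a Specified Network}

Suppose \(A\in\cS_H\) and \eqref{eq:rank} holds. Let \(\alpha\) be the vector of free entries of \(A\), normalized to unit length. It is unchanged by rescaling. Estimate it by a unit eigenvector \(\widehat\alpha\) of \(\cR_H(\widehat D)^\top\cR_H(\widehat D)\) for the smallest eigenvalue. Because \(\tr(AD^\top)=\tr(A\Gamma A^\top)>0\), we choose the sign so that the corresponding matrix \(\widehat M\) has \(\tr(\widehat M\widehat D^\top)\ge0\).

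Write \(\cR=\cR_H(D)\), with Moore--Penrose inverse \(\cR^+\). Zero is a simple eigenvalue of \(\cR^\top\cR\), so \(\widehat\alpha\) is a smooth function of \(\widehat D\) near \(D\). Since \(\cR\alpha=0\), the differential of this eigenvalue vanishes. Differentiating the eigenvector equation and the normalization gives
\[
 \cR^\top\cR\,\dd\alpha=-\cR^\top(\dd\cR)\alpha,\qquad \alpha^\top\dd\alpha=0.
\]
Solving for \(\dd\alpha\) and using the linearity of \(\cR_H(\cdot)\), we obtain
\begin{equation}
 \widehat\alpha-\alpha=-\cR^+\,\cR_H(\widehat D-D)\,\alpha+O_P(N^{-1}).
 \label{eq:expansion}
\end{equation}
Thus \(\sqrt N(\widehat\alpha-\alpha)\) is asymptotically normal with mean zero. The estimator requires no estimate of \(\Omega\), \(\Gamma\), or \(\Psi\).

\subsection{Selection of an Unknown Network}

The sample version of \eqref{eq:interval} is the set of symmetric matrices satisfying
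\begin{equation}
 X\succeq S_{11}^{-1},\qquad \widehat DX\widehat D^\top\preceq\widehat V.
 \label{eq:sample-interval}
\end{equation}
When \(S\succ0\), this set contains \(S_{11}^{-1}\), because \(\widehat V-\widehat DS_{11}^{-1}\widehat D^\top\) is a residual covariance matrix. Fix thresholds \(\tau_N\to0\) with \(\sqrt N\tau_N\to\infty\). Choose \(\widehat X\) in \eqref{eq:sample-interval} to minimize the number of off-diagonal entries of \(\widehat DX\) that exceed \(\tau_N\) in absolute value. Let \(\widehat G\) be the set of their positions.

\begin{proposition}
\label{prop:selection}
If \(\kappa(G)\ge2\) and \((A,\Gamma)\) is generic as in Theorem~\ref{thm:margin}, then \(\Pr(\widehat G=G)\to1\).
\end{proposition}

\begin{proof}
Put \(\epsilon_N=(\tau_N/\sqrt N)^{1/2}\). Then \(\epsilon_N=o(\tau_N)\), and \(\|S-\Sigma\|\le\epsilon_N\) with probability tending to one. It suffices to show that this bound implies \(\widehat G=G\) for all large \(N\).

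Otherwise there is a sequence of sample sizes tending to infinity, with matrices \(S\) obeying the bound, along which \(\widehat G\) equals a fixed \(H\ne G\). The inequalities in \eqref{eq:interval} are strict, so \(\Gamma^{-1}\) eventually satisfies \eqref{eq:sample-interval}. Since \(\widehat D\Gamma^{-1}=A+o(\tau_N)\), minimality gives \(|H|\le|G|\). The matrices \(\widehat X\) are bounded because \(\widehat D\) converges to the nonsingular \(D\). A subsequence converges to a symmetric \(X\succeq\Sigma_{11}^{-1}\), and \(DX\in\cS_H\) because \(\tau_N\to0\). The last assertion of Theorem~\ref{thm:margin} makes \(DX\) a nonzero multiple of \(A\). Hence \(G\subseteq H\), and \(|H|\le|G|\) forces \(H=G\), a contradiction.
\end{proof}

This minimization is combinatorial, and we do not claim that it can be carried out efficiently for large \(p\).

\section{Comparison With the Population CLPM}
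\label{sec:comparison}

The population CLPM slope matrix is
\[
 \mathcal B=\Sigma_{21}\Sigma_{11}^{-1}=I_p-D\Sigma_{11}^{-1}.
\]
Substituting \eqref{eq:moments} gives the identity \(\mathcal B-F=(I_p-F)\Omega\Sigma_{11}^{-1}\) of \citet{Cao2026}. In terms of \eqref{eq:fiber}, the CLPM chooses \(X=\Sigma_{11}^{-1}\), the lower endpoint of \eqref{eq:interval}. Any method that consistently selects the nonzero entries of \(\mathcal B\) recovers the network at that endpoint. Proposition~\ref{prop:selection} searches the whole interval for the sparsest network.

To see the difference, extend the stationary bivariate sign-reversal example of \citet{Cao2026} by a third variable that has no cross-lagged paths:
\[
 F=\begin{pmatrix}\frac12&0&0\\[2pt] \frac1{20}&\frac12&0\\[2pt] 0&0&\frac12\end{pmatrix},\qquad
 \Gamma=\begin{pmatrix}1&0&\frac12\\[2pt] 0&1&\frac12\\[2pt] \frac12&\frac12&1\end{pmatrix},\qquad
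 \Omega=\begin{pmatrix}1&-\frac12&0\\[2pt] -\frac12&1&0\\[2pt] 0&0&1\end{pmatrix}.
\]
Set \(\Psi=\Gamma-F\Gamma F^\top\). This matrix is positive definite because the spectral norm of \(\Gamma^{-1/2}F\Gamma^{1/2}\) is at most \(1/2+\sqrt{3/2}/20<1\). Direct calculation gives
\[
 D=\frac1{40}\begin{pmatrix}20&0&10\\-2&20&9\\10&10&20\end{pmatrix},\qquad
 \mathcal B=\frac1{200}\begin{pmatrix}150&-10&-10\\-5&151&-9\\-20&-20&160\end{pmatrix}.
\]
The CLPM has six negative cross-lagged slopes. Five are spurious, and the one that corresponds to the true path has the wrong sign and the smallest magnitude.

The network \(\{(2,1)\}\) has margin one, so we treat it as specified. Equations \eqref{eq:equations} become
\[
 -2M_{11}=20M_{21},\qquad 10M_{11}=10M_{33},\qquad 10M_{21}+10M_{22}=9M_{33}.
\]
Their solutions satisfy \(M_{11}=M_{22}=M_{33}=-10M_{21}\), and the requirement \(MD^\top\succ0\) selects \(M_{11}>0\). Given this network, the same two waves therefore show that the three autoregressive slopes are equal and that \(F_{21}=(1-F_{11})/10>0\).

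\section{Conclusion}
\label{sec:conclusion}

Two waves of an RI-CLPM reveal the product of \(I_p-F\) with a symmetric matrix. That symmetry supplies \(\binom p2\) linear equations which do not involve the random intercept. For generic parameters on a specified network with positive margin, they determine the cross-lagged slopes up to a common positive factor. With margin at least two, the sparsest solution also determines the network. The appearance, cancellation, sign reversal, and reordering of paths in the CLPM can then be corrected without a third wave. The common factor remains free within \eqref{eq:scale-range}.

These conclusions rely on exact zeros in \(F\) and on the model \eqref{eq:model}, including the absence of measurement error and the orthogonality of the intercept to the within-person process. Some genericity is also needed. If \(F\Gamma\) is symmetric, as in a stationary time-reversible process, then \(I_p\) solves \eqref{eq:equations}, and the rank criterion fails unless \(F\) is a multiple of \(I_p\). Estimates can be imprecise near such parameters. By \eqref{eq:expansion}, the relevant diagnostic is the smallest nonzero singular value of \(\cR_H(D)\).

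Three questions remain open: a graphical condition that is both necessary and sufficient for generic identification, whether \(p\ge2d+3\) suffices in Theorem~\ref{thm:degree}, and when the sparsest equivalent network can be computed in polynomial time.

\end{document}
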